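# A Phase Transition in the Value of Coordination for Multi-sensor Remote State Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether coordination remains useful when many energy-constrained sensors report to a remote estimator over one channel. The setting is the one-stage transmission game of Ding, Li, Dey and Shi, with spreading gain and noise proportional to the number $N$ of sensors. Sensors may stay silent, their powers and duty cycles lie in fixed compact ranges, and the packet success curve is smooth and strictly convex. An explicit index $\Lambda$ separates two regimes. If $\Lambda<0$, every correlated equilibrium (CE) changes the Nash delivery rates by only $O(1/(N|\Lambda|))$ on average. If $\Lambda>0$, then for large $N$ some CE raises the rate of every sensor by an amount independent of $N$. Under a nondegeneracy condition, the best common gain plus $1/N$ has order $\Lambda+\sqrt{\Lambda^2+1/N}$. A lasting gain requires unequal received powers and private signals, and it makes the interference more variable.

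## 1. Introduction

In a cyber-physical system, many battery-powered sensors may report to one estimator through one wireless channel. Each transmission lowers the signal-to-interference-and-noise ratio (SINR) of the others, so sensors that care about their own estimation errors play a game.

Ding et al. (2017) computed the Nash equilibrium (NE) of this game under energy budgets. They proposed to improve on it by a correlated equilibrium (Aumann, 1974), in which a common random signal favors one sensor in each slot. Altman et al. (2006) had earlier studied such coordination for slotted ALOHA. Favoring one sensor changes little in a crowded network. This raises the question of whether *any* self-enforcing coordination keeps its value as the network grows.

General theory points in both directions. Rudov et al. (2026) show that, generically, an NE with enough randomizing players can be Pareto improved by correlation. This does not say whether the improvement survives as the number of players grows. Ashlagi et al. (2008) show that the value of mediation can be unbounded in finite congestion games. On the other hand, correlation adds nothing in games with a concave potential (Neyman, 1997) or with a weighted monotonicity property (Rosen, 1965; Ui, 2008).

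The closest work is Koessler et al. (2023). They prove that correlated equilibria of large games with a convex cost potential approach mixtures of Wardrop equilibria, and they show by examples that this can fail otherwise. Their condition is only sufficient. Here sensors of different strengths react differently to interference, and the game has in general no potential.

We locate the boundary between the two behaviors and measure the gain on each side. Under Assumption 2.1 below, the contributions are:

- **Threshold.** The gain vanishes as $N\to\infty$ when an explicit index $\Lambda$ is negative. When $\Lambda$ is positive, it persists for all sensors at once, in an exact equilibrium of the finite game (Theorems 4.3 and 4.5).
- **Scaling law.** Under a nondegeneracy condition, we give matching upper and lower bounds through the transition. At $\Lambda=0$ the gain has order $N^{-1/2}$ (Theorem 4.6).
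- **Requirements for a lasting gain.** The curvature of the success curve must differ between sensors by more than a sharp constant, and a public signal never suffices (Theorems 4.7 and 4.8).

Sections 2 and 3 describe the model and the game. Section 4 contains the results, Section 5 gives examples, and Section 6 concludes.

*Notations:* Products and quotients of vectors are taken coordinatewise, and $\mathbf 1$ is the all-ones vector. Positive constants $c,C$ may change from line to line. They and the constants in $O(\cdot)$ depend only on the data $(\varphi,\ell,\nu,\delta,q_{\max})$ of Assumption 2.1, and never on $N$. We write $u\asymp v$ when $u/v$ lies between two positive constants.

## 2. Problem Setup

### 2.1 Local Kalman Filter

Sensor $i\in\{1,\dots,N\}$, with $N\ge2$, observes a linear Gaussian process with system matrix $A_i$ and process noise covariance $Q_i$. It runs a steady-state Kalman filter with error covariance $\overline P_i$ and transmits its estimate. Put $h_i(X)=A_iXA_i'+Q_i$.

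### 2.2 Communication Model

Let $q_i$ be the received power of sensor $i$ at its highest level, and let $a_i\in[0,1]$ be the fraction of that power which it uses. We take spreading gain $\ell N$ and noise power $\nu N$, the usual large-system scaling for spread-spectrum channels (Tse and Hanly, 1999). The SINR is
$$\gamma_i=\frac{\ell q_ia_i}{\nu+Y_{-i}},\qquad Y_{-i}=\frac1N\sum_{j\ne i}q_ja_j .$$
The packet arrives with probability $\varphi(\gamma_i)$. The energy budget is $\mathbb E a_i\le p_i$, and we call $p_i$ the duty cycle.

**Assumption 2.1.** For a fixed $\delta>0$, all sensors satisfy $\delta\le q_i\le q_{\max}$ and $\delta\le p_i\le1-\delta$. With $\Gamma=\ell q_{\max}/\nu$, the function $\varphi:[0,\Gamma]\to[0,1]$ is increasing and strictly convex, vanishes at $0$, and is $C^3$ on $(0,\Gamma]$.

Convexity is the assumption of Ding et al., whose error rate is $1-\varphi$.

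### 2.3 Remote State Estimation

The remote error covariance $P_i(k)$ equals $\overline P_i$ if the packet arrives at time $k$, and $h_i(P_i(k-1))$ otherwise. Given the past, its expected trace is
$$\operatorname{Tr}h_i(P_i(k-1))-U_i\,\big[\operatorname{Tr}h_i(P_i(k-1))-\operatorname{Tr}\overline P_i\big],$$
where $U_i=\mathbb E\varphi(\gamma_i)$ is the *delivery rate*. As in Ding et al., we take the bracket to be positive. Minimizing the expected error in a slot is then the same as maximizing $U_i$.

### 2.4 Problem of Interest

We want to know for which networks a mediator without enforcement power can raise the delivery rates by an amount that does not vanish as $N\to\infty$.

## 3. Multi-sensor Transmission Game

### 3.1 Game theoretic framework

The players are the sensors. Sensor $i$ chooses $a_i$ from a finite subset of $[0,1]$ containing $0$ and $1$, so it may stay silent. Its utility is $U_i$. At full power and interference $y$, it succeeds with probability
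$$g_i(y)=\varphi\Big(\frac{\ell q_i}{\nu+y}\Big).$$

For $x\in\mathbb R^N$ write $\langle x\rangle=\frac1N\sum_iq_ix_i$, and put
$$\bar y=\langle p\rangle,\qquad \bar q=\langle\mathbf 1\rangle,\qquad s(x)=\langle x-p\rangle .$$
Thus $s(a)$ is the excess of the total interference over its Nash mean.

### 3.2 Equilibrium and Coordination

We use the constrained form of correlated equilibrium; see Boufous et al. (2023).

**Definition 3.1.** A mediator sends each sensor a signal from a finite set, according to some joint law. Each sensor chooses its power, possibly with private randomization, from its own signal and within its budget. The resulting law of $a$ is a *CE* if no sensor gains by switching to another rule within its budget. It is *public* if all signals coincide. An NE is an equilibrium without signals.

**Lemma 3.2.** A law $\mu$ is a CE if and only if it is supported on $\{0,1\}^N$, has mean $p$, and satisfies
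$$D_i(\mu):=\mathbb E_\mu\big[(a_i-p_i)\,g_i(Y_{-i})\big]\ge0\quad\text{for all }i. \tag{1}$$

*Proof.* For $0<t<1$ and $\gamma>0$ we have $\varphi(t\gamma)<t\varphi(\gamma)$. So level $t$ is strictly worse than full power used with probability $t$, and an equilibrium uses only the levels $0$ and $1$. Budgets are exhausted because $g_i>0$. A sensor may ignore its signal and transmit with probability $p_i$, which gives (1).

Conversely, draw $a$ from $\mu$ and send $a_i$ to sensor $i$. Let $m_j=\mathbb E[g_i(Y_{-i})\mid a_i=j]$. Then $D_i=p_i(1-p_i)(m_1-m_0)$, so $m_1\ge m_0$. A rule within budget, with mean power $t_j$ after signal $j$, earns at most
$$p_it_1m_1+(1-p_i)t_0m_0\le p_im_1 .$$
The right side is the payoff from obeying. ∎

In particular, the unique NE is the product law with mean $p$, as Ding et al. found. Let $\Delta_i(\mu)=U_i(\mu)-U_i^{NE}$. We measure the value of coordination by
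$$G=\max_{\mu\ \mathrm{CE}}\ \min_i\Delta_i(\mu),\qquad \overline G=\max_{\mu\ \mathrm{CE}}\ \frac1N\sum_i|\Delta_i(\mu)| .$$
Clearly $0\le G\le\overline G$. We bound $G$ from below and $\overline G$ from above.

## 4. Main Results

Properties (P1)–(P3) used below are in the Appendix.

### 4.1 The Coordination Index

For $-\bar y\le s\le\bar q-\bar y$, define
$$\kappa_i(s)=\int_0^1(1-t)\frac{g_i''(\bar y+ts)}{|g_i'(\bar y)|}\,dt,\qquad r_i(s)=\int_0^1\frac{g_i'(\bar y+ts)}{g_i'(\bar y)}\,dt=1-s\kappa_i(s).$$
Taylor's formula gives
$$\frac{g_i(\bar y+s)-g_i(\bar y)}{|g_i'(\bar y)|}=-s\,r_i(s)=-s+s^2\kappa_i(s). \tag{2}$$
So $\kappa_i$ measures how much sensor $i$ benefits from fluctuations of the interference.

**Definition 4.1.** The *coordination index* is
$$\Lambda=\max_{x\in[0,1]^N}\lambda(x),\qquad \lambda(x)=\frac1N\sum_iq_i(x_i-p_i)\,\kappa_i(s(x))-1 .$$

Since $\lambda(p)=-1$, we have $-1\le\Lambda\le C$. Computing $\Lambda$ is a one-dimensional search: for given $s$, the best $x$ switches sensors on in decreasing order of $\kappa_i(s)$ until $\langle x\rangle=\bar y+s$. If the sensors form classes in fixed proportions, $\Lambda$ does not depend on $N$.

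We also need the large-network form of the quantity inside (1). With $s=s(x)$, set
$$v_i(x)=(x_i-p_i)\frac{g_i(\langle x\rangle)-g_i(\bar y)}{|g_i'(\bar y)|}=-s\,(x_i-p_i)\,r_i(s).$$
Then
$$\langle(x-p)\,r(s)\rangle=-s\lambda(x),\qquad \langle v(x)\rangle=s^2\lambda(x). \tag{3}$$

### 4.2 Below the Threshold

For a law with mean $p$, let $S=s(a)$ and let $V=\mathbb ES^2$ be the variance of the total interference. This variance controls the gain in both directions.

**Lemma 4.2.** Every CE satisfies:

1. $\Delta_i\ge cV-C/N$ for all $i$;
2. $\frac1N\sum_i|\Delta_i|\le C(V+1/N)$, and $|\Delta_i|\le C(\sqrt V+1/N)$ for all $i$;
3. $\mathbb Ev_i(a)\ge-C/N$ for all $i$, and $\mathbb E[S^2\lambda(a)]\ge-C/N$.

*Proof.* Since $|Y_{-i}-\langle a\rangle|\le C/N$ and $\mathbb Ea_i=p_i$,
$$D_i=|g_i'(\bar y)|\,\mathbb Ev_i(a)+O(1/N). \tag{4}$$
Together with (1) and (3), this proves part 3. It also gives
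$$0\le D_i\le C(\sqrt V+1/N),\qquad \frac1N\sum_iD_i\le C(V+1/N).$$

Next, $U_i=D_i+p_i\,\mathbb Eg_i(Y_{-i})$. By (2) and $\mathbb ES=0$,
$$U_i=p_ig_i(\bar y)+D_i+p_i|g_i'(\bar y)|\,\mathbb E[S^2\kappa_i(S)]+O(1/N).$$
At the NE, $D_i=0$ and $V=O(1/N)$, so
$$U_i^{NE}=p_ig_i(\bar y)+O(1/N). \tag{5}$$
Subtracting and using (P2), we get $cV-C/N\le\Delta_i-D_i\le CV+C/N$. Parts 1 and 2 follow. ∎

**Theorem 4.3.** Under Assumption 2.1, if $\Lambda<0$, then
$$\overline G\le\frac{C}{N|\Lambda|}.$$
Moreover, every CE has $|\Delta_i|\le C/\sqrt{N|\Lambda|}$ for all $i$.

*Proof.* Part 3 of Lemma 4.2 gives $\Lambda V\ge-C/N$, so $V\le C/(N|\Lambda|)$. Apply part 2 and $|\Lambda|\le1$. ∎

Adding incentive constraints with weights is the method behind the uniqueness theorems of Rosen and Ui. We now show that the weights used above lose nothing.

### 4.3 Above the Threshold

If $\lambda(x^*)>0$, then by (3) the profile $x^*$ creates a surplus of incentives on average, although some sensors may wish to disobey. We redistribute this surplus by two further profiles whose interference is close to $\bar y$. They transfer incentives at first order and cost only at second order.

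**Lemma 4.4.** There are constants $\theta_0,C_0>0$ with the following property. Let $x^*\in[0,1]^N$ have $s=s(x^*)\neq0$, and put $\lambda=\lambda(x^*)$. If
$$0<\theta\le\theta_0\qquad\text{and}\qquad\theta(C_0\theta-\lambda)\le1/N, \tag{6}$$
then some CE has $V\ge c\,\theta s^2$.

*Proof. Step 1: three states.* Put
$$\beta=v(x^*)-\frac{s^2\lambda}{\bar q}\mathbf 1 .$$
By (3), $\langle\beta\rangle=0$. By (2), $\beta=-s(x^*-p)+O(s^2)$ in every coordinate. Hence there is a constant $\varepsilon>0$ such that $z=\varepsilon\beta/s$ satisfies $|z_i|\le\delta/2$. Define
$$t=\frac{\theta}{1-\theta},\qquad \eta=\frac{\theta s}{\varepsilon(1-\theta)^2},\qquad x^\pm=p-t(x^*-p)\pm\Big(z+\frac{\eta}{\bar q}\mathbf 1\Big).$$
If $\theta_0\le 1/2$ is small enough, both $x^\pm$ lie in $[0,1]^N$. Let $X$ equal $x^*$ with probability $\theta$, and each of $x^\pm$ with probability $(1-\theta)/2$. Then $\mathbb EX=p$.

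We have $s(x^\pm)=-ts\pm\eta=O(\theta|s|)$. Therefore (2) gives
$$\begin{aligned}\tfrac12\big[v(x^+)+v(x^-)\big]&=-t^2s(x^*-p)-\eta z+O(\theta^2s^2)\\&=\Big(t^2-\frac{\theta}{(1-\theta)^2}\Big)\beta+O(\theta^2s^2)\\&=-t\beta+O(\theta^2s^2).\end{aligned}$$
Since $(1-\theta)t=\theta$, the terms in $\beta$ cancel in the expectation. For every $i$,
$$\mathbb Ev_i(X)=\frac{\theta s^2\lambda}{\bar q}+O(\theta^2s^2).$$

Let $\mu_3$ be the law obtained by drawing $X$ and then switching the sensors on independently with probabilities $X_i$. It has mean $p$ and $V\ge\theta s^2$. By (P3), for a suitable $C_0$,
$$D_i(\mu_3)\ge\frac{|g_i'(\bar y)|}{\bar q}\,s^2\theta(\lambda-C_0\theta)-\frac CN. \tag{7}$$
Under (6), this is at least $-C_1/N$ for a constant $C_1$.

*Step 2: making the equilibrium exact.* Split the sensors into pairs, with one triple if $N$ is odd. Let $\mu_2$ make these blocks independent. Within a block $B$, let it have density
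$$1-\frac13\sum_{j<l,\ j,l\in B}(a_j-p_j)(a_l-p_l)$$
with respect to the product law. This density is nonnegative and preserves the total mass and the means.

Fix $i\in B$. Let $\mathbb E_0$ denote expectation when $B$ has the product law and the other blocks are unchanged. Terms of the density that do not contain $a_i$ contribute nothing to $D_i$, so
$$D_i(\mu_2)=-\frac{p_i(1-p_i)}3\sum_{j\in B\setminus\{i\}}\mathbb E_0\big[(a_j-p_j)g_i(Y_{-i})\big].$$
Under $\mathbb E_0$, the variable $a_j$ is independent of the others. Switching it on lowers $g_i(Y_{-i})$ by at least $c/N$. Hence $D_i(\mu_2)\ge c_1/N$ for a constant $c_1>0$.

Put $\alpha=c_1/(c_1+C_1)$. Both $D_i$ and $V$ are linear in the law. So $\alpha\mu_3+(1-\alpha)\mu_2$ is a CE by Lemma 3.2, and it has $V\ge\alpha\theta s^2$. ∎

**Theorem 4.5.** Under Assumption 2.1, if $\Lambda>0$, then
$$G\ge c\Lambda^3-C/N .$$
For $N\ge C\Lambda^{-4}$, such a gain is achieved by a mediator with three hidden states and conditionally independent recommendations.

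*Proof.* Let $x^0$ maximize $\lambda$. Put $x^*=(1-\tau)x^0+\tau e$, where $e=\mathbf 1$ if $s(x^0)\ge0$ and $e=0$ otherwise. Then $|s(x^*)|\ge\tau\delta^2$. By (P2), taking $\tau$ to be a small constant multiple of $\Lambda$ keeps $\lambda(x^*)\ge\Lambda/2$.

Take $\theta$ to be a small constant multiple of $\Lambda$, so that $\theta\le\min\{\theta_0,\Lambda/(4C_0)\}$. Then (6) holds, and Lemma 4.4 gives a CE with $V\ge c\Lambda^3$. Part 1 of Lemma 4.2 proves the bound.

Finally, (7) gives $D_i(\mu_3)\ge c\Lambda^4-C/N$. So $\mu_3$ is itself a CE once $N\ge C\Lambda^{-4}$, and the same bound applies to it. ∎

Mediators with a few states and conditionally independent signals also appear in Rudov et al. (2026), for symmetric games.

### 4.4 Near the Threshold

For $b>0$, call a network *$b$-regular* if there is $s^*$ with $|s^*|\ge b$ such that
$$\lambda(x)\le\Lambda-b\,(s(x)-s^*)^2\quad\text{for all }x\in[0,1]^N. \tag{8}$$
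This says that the index is attained, nondegenerately, at a single interference level different from $\bar y$. Example 1 gives a regular family that crosses the threshold.

**Theorem 4.6.** Under Assumption 2.1, every $b$-regular network satisfies
$$cH\le G+\frac1N\le\overline G+\frac1N\le CH,\qquad H=\Lambda+\sqrt{\Lambda^2+\frac1N},$$
where the constants may also depend on $b$.

*Proof.* We have $H^2-2\Lambda H=1/N$. Also $1/(3N)\le H\le C$, because $-1\le\Lambda\le C$.

First, we prove the lower bound. Let $x^*$ maximize $\lambda$, so that $s(x^*)=s^*$ by (8). Take $\theta=c_2H$, with $c_2\le1$ so small that $\theta\le\theta_0$ and $C_0c_2\le1/2$. Then
$$\theta(C_0\theta-\Lambda)\le c_2H\Big(\frac H2-\Lambda\Big)=\frac{c_2}{2N}.$$
Lemmas 4.4 and 4.2 give $G\ge cH-C/N$. Since $G\ge0$, this implies $G+1/N\ge cH$ with a smaller $c$.

Next, consider any CE. Part 3 of Lemma 4.2 and (8) give
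$$b\,\mathbb E[S^2(S-s^*)^2]\le\Lambda V+C/N. \tag{9}$$
We add the incentive constraints a second time, with different weights. By (P2),
$$\Big\langle\frac{v(a)}{r(s^*)}\Big\rangle=-S\,\Big\langle(a-p)\frac{r(S)}{r(s^*)}\Big\rangle\le-S^2+C|S|\,|S-s^*| .$$
The left side has expectation at least $-C/N$, again by part 3 of Lemma 4.2. Thus
$$V\le C\,\mathbb E|S(S-s^*)|+C/N .$$
Square this and apply the Cauchy–Schwarz inequality and (9). For constants $M>0$ and $K\ge1$, we obtain
$$V^2\le2M\Lambda V+M^2K/N .$$
Hence $V\le M\big(\Lambda+\sqrt{\Lambda^2+K/N}\big)\le MKH$. Part 2 of Lemma 4.2 completes the proof. ∎

For regular networks the transition therefore has width $N^{-1/2}$:

| Index | Order of $G+1/N$ |
|---|---|
| $\Lambda\le-N^{-1/2}$ | $1/(N\lvert\Lambda\rvert)$ |
| $\lvert\Lambda\rvert\le N^{-1/2}$ | $N^{-1/2}$ |
| $\Lambda\ge N^{-1/2}$ | $\Lambda$ |

### 4.5 Requirements for a Lasting Gain

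Let $\chi(\gamma)=\gamma\varphi''(\gamma)/\varphi'(\gamma)$. Define the *curvature spread* of the network by
$$\omega=\max_{i,j}\ \max_{0\le y\le\bar q}\ \Big|\chi\Big(\frac{\ell q_i}{\nu+y}\Big)-\chi\Big(\frac{\ell q_j}{\nu+y}\Big)\Big| .$$
It is zero when the received powers are equal. It is also zero, for arbitrary powers, when $\varphi$ is a power law.

**Theorem 4.7.** Under Assumption 2.1, if $\omega\le1$, then $\Lambda\le-c$ and hence $\overline G\le C/N$. The constant $1$ is sharp: for every $\omega>1$ there are a success curve and a two-class network, satisfying the assumption, with spread $\omega$ and $\Lambda>0$.

*Proof.* Fix $x$ with $s=s(x)\ne0$, and put $y=\bar y+s$. Let $T$ be the larger of $(\nu+y)/(\nu+\bar y)$ and its reciprocal. By (P1), the derivatives of $\log|g_i'|$ and $\log|g_j'|$ at any $u\in[0,\bar q]$ differ by at most $1/(\nu+u)$. Integrating from $\bar y$ gives $r_i(s)\le Tr_j(s)$ for all $i,j$.

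Let $m=\min_ir_i(s)\ge c$. By (3), $-s\lambda(x)=\langle x\,r(s)\rangle-\langle p\,r(s)\rangle$. Therefore
$$-s\lambda(x)\ge m(y-T\bar y)=\frac{m\nu s}{\nu+\bar y}\quad\text{if }s>0,$$
$$-s\lambda(x)\le m(Ty-\bar y)=\frac{m\nu s}{\nu+y}\quad\text{if }s<0.$$
In both cases $\lambda(x)\le-c$. The case $s=0$ follows by continuity, and Theorem 4.3 bounds $\overline G$.

For sharpness, choose a smooth monotone $\chi$ equal to $1+\omega$ on $(0,4/3]$ and to $1$ on $[2,\infty)$. With $\varphi(0)=0$ and $\varphi(\Gamma)=1$, it determines an admissible $\varphi$. For small $t>0$, take $\ell=1$, $\nu=t$ and $p_i=1/2$. Give three quarters of the sensors the power $4t/3$, and the rest the power $4(2-t)$.

Then $\bar q=2$ and $\bar y=1$. At full power, weak sensors have SINR at most $4/3$ and strong sensors have SINR at least $2$, so the spread is $\omega$. Let $x$ switch on exactly the weak sensors, so that $s=t-1$. As $t\to0$,
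$$r_{\rm weak}(s)=\frac1{1-t}\int_t^1\Big(\frac{1+t}{t+y}\Big)^{3+\omega}dy\asymp t^{-2-\omega},\qquad r_{\rm strong}(s)\asymp t^{-2}.$$
By (3),
$$(1-t)\lambda(x)=\frac t2\,r_{\rm weak}(s)-\Big(1-\frac t2\Big)r_{\rm strong}(s).$$
This is positive for small $t$, because $\omega>1$. ∎

**Theorem 4.8.** Under Assumption 2.1, every public CE has $|\Delta_i|\le C/N$ for all $i$, whatever the value of $\Lambda$.

*Proof.* Given the signal, the sensors transmit independently, with a vector of probabilities $X$. Let $x,x'$ be two values of $X$ of positive probability, with $\langle x\rangle>\langle x'\rangle$. Some sensor has $x_i>x_i'$, so it can move a little energy from state $x$ to state $x'$. This is not profitable, so (P3) gives
$$g_i(\langle x\rangle)\ge g_i(\langle x'\rangle)-C/N .$$
By (P1), $\langle x\rangle-\langle x'\rangle\le C/N$. Since $\mathbb E\langle X\rangle=\bar y$, we have $\langle X\rangle=\bar y+O(1/N)$ in every state. Thus $U_i=p_ig_i(\bar y)+O(1/N)$, and (5) completes the proof. ∎

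The last step also applies to the policy of Ding et al. with exhausted budgets, since any two of its states differ in at most two coordinates. The next corollary shows what private signals mean for estimation.

**Corollary 4.9.** Suppose that Assumption 2.1 holds, $\Lambda>0$ and $N\ge C\Lambda^{-3}$. Let a one-stage equilibrium be repeated independently in each slot. There are scalar plants for which all $N$ expected errors diverge under the NE and under every public CE, while some CE keeps all of them bounded.

*Proof.* For a scalar plant with $Q_i>0$,
$$\mathbb EP_i(k)=U_i\overline P_i+(1-U_i)\big(A_i^2\,\mathbb EP_i(k-1)+Q_i\big).$$
This is bounded if $U_i>1-A_i^{-2}$ and diverges otherwise. By Theorems 4.5 and 4.8, some CE gives each sensor a rate strictly above the supremum of its public rates. Choose $1-A_i^{-2}$ strictly between the two. ∎

**Remark.** By Lemma 4.2, a gain of order one requires $V$ of order one, whereas the NE has $V=O(1/N)$. So a lasting gain cannot come from smoothing the load. The mediator must create quiet slots and crowded slots, without letting a sensor tell for certain which kind it faces.

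## 5. Examples

Each example has two classes, and $N$ is any number compatible with their proportions. We write $x_1,x_2$ for the mean activity of the weak and the strong class.

**Example 1 (an explicit transition).** Take $\varphi(\gamma)=e^{-1/\gamma}$, $\ell=1/8$ and $\nu=1/2$. Half of the sensors have $q=1$ and $p=1/2$. The others have $q=2$ and $p=(1+t)/4$, where $0<t<3$.

Put $u=4s$, $z=2x_1-1$ and $\rho(u)=(1-e^{-u})/u$. The two classes have $r=\rho(2u)$ and $r=\rho(u)$, so (3) gives
$$\lambda=\rho(u)\Big(\frac{z\rho(u)}2-1\Big),\qquad z\le\min\{1,\,u+1+t\}.$$
We have $\rho'<0<\rho+\rho'$. Hence $\rho(u)\min\{1,u+1+t\}$ has positive slope to the left of $u=-t$ and negative slope to the right. Its peak corresponds to $(x_1,x_2)=(1,0)$.

Thus $\Lambda$ has the sign of $e^t-1-2t$, whose positive root is $t_0\approx1.256$. The gain vanishes when the strong sensors' duty cycle is below $(1+t_0)/4\approx0.564$, and persists when it is above. For $t$ near $t_0$, the nonzero slopes give $\lambda\le\Lambda-c|u+t|$, with $\Lambda=\rho(-t)(\rho(-t)/2-1)$. These networks are uniformly regular, so Theorem 4.6 applies.

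**Example 2 (the curve of Ding et al.).** Their simulation uses $\varphi(\gamma)=2\mathsf Q(\sqrt{4/\gamma-1})$, where $\mathsf Q$ is the Gaussian tail. For this curve,
$$\chi(\gamma)=\frac{8}{\gamma(4-\gamma)}-2 .$$
Let four fifths of the sensors have $q=1$ and the rest $q=4$. Take $p_i=1/2$, $\nu=3/10$ and $\ell=11/40$. At $\bar y=4/5$, the two SINRs are $1/4$ and $1$. The profile $(1,0)$ has $s=0$, so (P1) gives
$$\Lambda\ge\frac25\cdot\frac{\chi(1/4)-\chi(1)}{2(\nu+\bar y)}-1=\frac1{15}.$$
Here a power ratio of four yields a lasting gain. With equal powers there is none.

**Example 3 (the relative gain is unbounded).** Start from $\varphi_0(\gamma)=\max\{2\gamma/5-1,0\}$, with $\ell=\nu=20/9$. Five ninths of the sensors have $(q,p)=(4,2/5)$, and the rest have $(5,3/5)$. As $N\to\infty$, the SINR becomes $q/(1+x_1+x_2)$, and both NE rates tend to zero. Consider the following hidden states, which meet the budgets exactly.

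| Probability | $(x_1,x_2)$ | Weak success probability | Strong success probability |
|---|---|---|---|
| $1/20$ | $(1/2,\ 0)$ | $1/15$ | $1/3$ |
| $1/2$ | $(0,\ 4/5)$ | $0$ | $1/9$ |
| $9/20$ | $(5/6,\ 4/9)$ | $0$ | $0$ |

With conditionally independent recommendations, the limits of $D_i$ are $1/3000$ and $1/900$. The limiting rates are $1/600$ and $2/45$.

These four numbers are positive, and they change little if $\varphi_0$ is replaced by a uniformly close admissible curve. The limiting NE rates are then as small as we wish. So a CE can multiply the rate of every sensor by any prescribed factor, for all sufficiently large $N$.

## 6. Conclusion

Under Assumption 2.1, coordination loses its value in large networks when $\Lambda<0$ and keeps it when $\Lambda>0$. For regular networks, one scaling law describes both regimes and the transition between them. We have not settled the case $\Lambda=0$ without regularity. The results concern the one-stage game with a silent action, and do not cover sensors that save energy across slots.

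## Appendix A. Properties of the Success Functions

Under Assumption 2.1, the following hold.

**(P1)** On $[0,q_{\max}]$, both $-g_i'$ and $g_i''$ lie in $[c,C]$, and $|g_i'''|\le C$. With $\gamma=\ell q_i/(\nu+y)$,
$$\frac{g_i''(y)}{|g_i'(y)|}=\frac{2+\chi(\gamma)}{\nu+y}.$$

**(P2)** The functions $\kappa_i$ and $r_i$ take values in $[c,C]$ and are $C$-Lipschitz. On $[0,1]^N$, the function $\lambda$ satisfies $|\lambda|\le C$ and is $C$-Lipschitz in the maximum norm.

**(P3)** If the sensors are switched on independently with probabilities $x$, then $\mathbb Eg_i(Y_{-i})=g_i(\langle x\rangle)+O(1/N)$.

*Proof.* Differentiation gives
$$g_i'=-\frac{\gamma\varphi'(\gamma)}{\nu+y},\qquad g_i''=\frac{2\gamma\varphi'(\gamma)+\gamma^2\varphi''(\gamma)}{(\nu+y)^2}.$$
Here $\gamma$ stays in $[\ell\delta/(\nu+q_{\max}),\Gamma]$. On this compact interval $\varphi$ is $C^3$, with $\varphi'>0$ and $\varphi''\ge0$. This proves (P1).

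Property (P2) follows from (P1) and the integral formulas for $\kappa_i$ and $r_i$.

In (P3), $Y_{-i}$ has mean $\langle x\rangle+O(1/N)$ and variance $O(1/N)$. Taylor's formula and the bound on $g_i''$ give the claim. ∎
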